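# The Price of Missing Acknowledgements in High-Rate Event-Triggered Control over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much performance an event-triggered loop loses when acknowledgement (ACK) messages are removed. We consider a known linear plant driven by white noise, exact state measurements, packets without delay or quantization, and an aperiodic finite-state dropout channel that regenerates at each delivery. The price of missing ACKs is the high-rate limit of the ratio between the optimal excess quadratic costs without and with ACKs. Both costs are optimized over all triggers, packet contents and controllers. We prove that this limit exists. It equals one if some input direction is free of process noise. Otherwise the plant is asymptotically useless as a return channel, and the price lies between $1+c_v^2$ and $(1+2\kappa)(1+c_v^2)$. Here $c_v$ is the coefficient of variation of the number of packets per delivery, and $\kappa\le1$ is an explicit constant that tends to zero as the effective rank of the noise in the feedback signal grows. In this second case we also find the exact first-order price of rare dropouts with short bursts. For one input and independent losses of probability $p$, it is $1+5p+o(p)$.

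## I. Introduction

An event-triggered sensor transmits when the controller's information has become poor. Over a lossy network it knows what that information is only if it learns which packets arrived. Most designs therefore assume ACK messages, although common protocols do not provide them.

Dolk and Heemels [1] removed this assumption for networks with a maximum allowable number of successive dropouts (MANSD). Garcia and Antsaklis [2] proposed a simpler model-based scheme, in which the sensor resets its error after every transmission as if the packet had arrived. These papers give stability and performance guarantees for particular designs. They leave open whether some ACK-free design can match the best design with ACKs, and how far the simple reset rule is from the best ACK-free design.

Optimal designs are best understood for reliable links. Åström and Bernhardsson [3] compared threshold and periodic sampling of a scalar integrator. References [4], [5] obtained the optimal ellipsoidal trigger for multidimensional integrators with a given reset structure. Rearrangement arguments establish the joint optimality of symmetric triggers and simple estimators for scalar or isotropic sources [6]–[9], and for Markovian dropouts with ACKs [10].

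Level-triggered control under packet loss was evaluated in [11]. The effect of ACKs on time-triggered control was studied in [12], and signal-independent scheduling with imperfect ACKs in [13]. The closest optimization result is [14]. It considers discrete-time estimation with unreliable or absent ACKs and a receiver that detects each loss, and it describes policies through a value function that is computed numerically.

A closed loop presents a further difficulty. The sensor sees the effect of the input, so it may infer which packets arrived. The controller may also signal through the plant on purpose [15], [16]. A lower bound for ACK-free control must cover these strategies, as well as controllers that draw conclusions from silence.

In this paper we obtain such bounds in the limit of high packet rate, for the exact-state model of Section II. There are three main results.

1. The plant can replace ACKs over a lossy channel if and only if some input direction is free of noise. If none is, the optimal cost constant equals that of a tracking problem with no feedback at all.
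2. In the latter case, removing ACKs multiplies the optimal excess cost by at least $1+c_v^2$ and at most $3(1+c_v^2)$. The lower bound becomes exact as the effective rank of the noise in the feedback signal grows. This factor is familiar from the age of periodic updates [17]; we show that no adaptive scheme avoids it.
3. In the same case, for rare dropouts with short bursts, we find the optimal cost to first order. In the tracking problem it is attained by the reset rule of [2] with an ellipsoidal threshold. The proof rests on a rigidity theorem for the lossless problem.

Section II formulates the problem and Section III analyzes tracking without feedback. Section IV treats the closed loop. Examples appear in Section V and conclusions in Section VI.

## II. Problem Statement

Consider the plant
$$dx=(Ax+Bu)\,dt+G\,dw,\qquad x(0)=0, \tag{1}$$
where $w$ is a standard Brownian motion and $G$ has full column rank. A gain $K$ is given such that $A+BK$ is Hurwitz and
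$$Q=KGG^TK^T\neq0 .$$
We call the input *masked* if $\operatorname{range}B\subseteq\operatorname{range}G$. This holds, for instance, when $G$ is invertible or $G=B$.

Write $\langle\phi\rangle=\limsup_{T\to\infty}T^{-1}E\int_0^T\phi(t)\,dt$. The cost is $J=\langle|u-Kx|^2\rangle$. If $K$ is the LQR gain for the running cost $x^TSx+|u|^2$, $S>0$, then $J$ is the excess of the LQG cost over that of continuous feedback. A quadratic Lyapunov function for $A+BK$ gives
$$E\int_0^T(|x|^2+|u|^2)\,dt\le c\Big(T+E\int_0^T|u-Kx|^2dt\Big). \tag{2}$$
Throughout, $c$ denotes positive constants that may change from line to line.

The channel is a stationary, irreducible and aperiodic finite Markov chain $(\xi_k)_{k\in\mathbb Z}$, independent of $w$. The $k$th packet is delivered if and only if $\xi_k$ equals a distinguished state $0$. This includes independent losses, the Gilbert channel, and independent bursts with any aperiodic law subject to a MANSD.

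Let $q=P(\xi_0=0)$. Let $\pi_j$ be the probability that $\xi_0=0$ and the next delivery has index $j$. The number of packets per delivery has law $\pi_j/q$ and mean $1/q$, and we denote its coefficient of variation by $c_v$. Let $\bar\ell$ be the mean number of successive dropouts ending at a given packet. Then
$$\bar\ell=\sum_j\pi_j\frac{j(j-1)}2,\qquad \sum_jj^2\pi_j=1+2\bar\ell,\qquad 1+c_v^2=q(1+2\bar\ell). \tag{3}$$

The sensor observes $x$ continuously and transmits at stopping times $t_1\le t_2\le\cdots$, which may coincide. A packet may contain any function of the sensor's past. Delivered packets arrive at once, and lost packets leave no trace. The controller has a clock. From each finite list of arrival times and messages it computes a locally bounded measurable input, which it applies until the next arrival. Both nodes know the model and may share randomness.

The packet rate is $\limsup_{T\to\infty} T^{-1}E\,\#\{k:t_k\le T\}$. Let $J(\lambda)$ be the infimum of $J$ over all schemes of rate at most $\lambda$. Let $J_a(\lambda)$ be the same infimum when the sensor learns the outcome of each packet immediately. The *price of missing ACKs* is
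$$\Pi=\lim_{\lambda\to\infty}J(\lambda)/J_a(\lambda).$$

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero eigenvalues of $Q$. As in [4], [5], let $r_i>0$ solve
$$r_i^2+\tfrac12\theta r_i=\sigma_i,\qquad \theta=\textstyle\sum_i r_i .$$
The solution exists and is unique, since the first equation makes $r_i/\theta$ decrease from $\infty$ to $0$ as $\theta$ grows. Define $C_0=\theta^2/4$ and $\kappa=\sum_i r_i^2/\theta^2$. Summing the equations, and using $\sigma_i/r_i\le\sigma_1/r_1$, we obtain
$$\operatorname{tr}Q=2C_0(1+2\kappa),\qquad \kappa\le \frac{r_1}{\theta}\le\frac{\sigma_1}{\operatorname{tr}Q}\le1 . \tag{4}$$
For a single input, $\kappa=1$ and $C_0=Q/6$.

## III. Dropout Analysis without Feedback

In the *tracking problem*, the sensor observes only a Brownian motion $Z$ with covariance $Q$ and $Z(0)=0$. It uses the channel above, and the receiver produces an output $Y$. We may work in the range of $Q$ and take $Q=\operatorname{diag}(\sigma_i)$. Independent randomness cannot help, since one can condition on it.

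If $N$ packets are sent in $[0,L]$, put
$$\Phi=\int_0^L|Z-Y|^2dt+N,$$
and define $C_B$ by $2\sqrt{C_B}=\liminf_{L\to\infty}\inf E\Phi/L$, where the infimum is over all schemes. Brownian scaling gives, for every $\mu>0$,
$$\liminf_{L\to\infty}\ \inf\ \frac1L\,E\Big[\int_0^L|Z-Y|^2dt+\mu N\Big]=2\sqrt{\mu C_B}. \tag{5}$$

Let $\psi(z)=\theta-\sum_i r_iz_i^2/\sigma_i$, and let $\tau^*$ be the exit time of $Z$ from the ellipsoid $\mathcal E=\{\psi>0\}$. The generator $\mathcal L$ of $Z$ satisfies
$$\mathcal L\psi=-\theta,\qquad \mathcal L(\psi^2/4)=|z|^2-2C_0 .$$
Consequently,
$$E\tau^*=1,\qquad E|Z(\tau^*)|^2=\operatorname{tr}Q,\qquad E\int_0^{\tau^*}|Z|^2dt=C_0 . \tag{6}$$

For a bounded stopping time $\tau$ of any filtration in which $Z$ is a Brownian motion, define
$$D(\tau)=\inf_yE\int_0^\tau|Z(t)-y(t)|^2dt,\qquad \delta(\tau)=D(\tau)-2C_0E\tau+C_0 .$$
The infimum is over deterministic functions $y$. It is attained by $y(t)=E[Z(t)\mid\tau>t]$, so it accounts for the information carried by silence.

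**Proposition 1.**

*(a) For every $a>0$, $D(\tau)\ge2aC_0E\tau-a^2C_0$. In particular, $\delta(\tau)\ge C_0(E\tau-1)^2$.*

*(b) If $\delta(\tau_n)\to0$, then $\tau_n-\tau^*\to0$ in probability.*

*Proof.* See Appendix A. $\square$

**Theorem 1.** *For every channel of Section II,*
$$C_0(1+2\bar\ell)\le C_B\le C_0+\bar\ell\operatorname{tr}Q .$$

*Proof.* Put $T_0=0$ and $T_k=\min(t_k,L)$. These times do not depend on the channel, so we may condition on the whole dropout pattern. Suppose that $k$ and $k+j$ are consecutive delivered indices. On $[T_k,T_{k+j})$, the output is a function of time that is determined at $T_k$. Apply Proposition 1(a) conditionally at $T_k$, with $a=j$. The expected squared error accumulated on this interval is at least
$$2jC_0\,E(T_{k+j}-T_k)-j^2C_0\,P(t_k<L).$$
Do the same before the first delivery, taking for $a$ the full length of the gap in the two-sided pattern.

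Now sum over the gaps and average over the pattern. Each step from $k$ to $k+1$ lies in a gap of mean length $\sum_j j^2\pi_j=1+2\bar\ell$. Each index starts a gap of length $j$ with probability $\pi_j$. Therefore
$$E\int_0^L|Z-Y|^2dt\ge C_0(1+2\bar\ell)(2L-EN)-c .$$
The lower bound follows from (5) with $\mu=C_0(1+2\bar\ell)$.

For the upper bound, transmit $Z$ whenever $Z-Z(t_k)$ leaves $\mathcal E$, and let the receiver hold its last sample. We call this the *reset rule*. The increments between transmissions are independent and symmetric. By (6), each interval has mean length one, and in steady state its mean cost is $\mu=C_0+\bar\ell\operatorname{tr}Q$. The renewal-reward theorem and (5) give $2\sqrt{\mu C_B}\le2\mu$. $\square$

When dropouts are rare, the upper bound is the correct one.

**Theorem 2.** *Fix $Q$. Consider a sequence of channels with $0<\bar\ell\to0$ such that*
$$\lim_{M\to\infty}\ \limsup\ \frac1{\bar\ell}\sum_{j>M}j^2\pi_j=0, \tag{7}$$
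*where the upper limit is taken along the sequence. Then*
$$C_B=C_0+(1+o(1))\,\bar\ell\operatorname{tr}Q .$$
*Condition (7) holds for a fixed MANSD, and for independent losses with $p\to0$.*

*Proof.* Let $E_k$ denote expectation given the sensor's past at $T_k$. Define
$$D_{k,j}=\inf_yE_k\int_{T_k}^{T_{k+j}}|Z-y|^2dt,\qquad X_{k,j}=D_{k,j}-E_k\sum_{i<j}D_{k+i,1},$$
where $y$ is determined at $T_k$, and put $\delta_k=D_{k,1}-2C_0E_k(T_{k+1}-T_k)+C_0$. Proposition 1 gives $\delta_k\ge0$. Also $X_{k,j}\ge0$, because a function determined at $T_k$ is admissible at all later times.

Fix $M$ and $\epsilon\in(0,1)$. We claim that there is $\Lambda$, depending only on $M$, $\epsilon$ and $Q$, such that
$$X_{k,j}\ge(1-\epsilon)\frac{j(j-1)}2\operatorname{tr}Q-\Lambda\,E_k\sum_{i<j}\delta_{k+i},\qquad 2\le j\le M. \tag{8}$$

Since $X_{k,j}\ge0$, it suffices to consider $k=0$ and an arbitrary sequence of sensors with $E\sum_{i<j}\delta_i\to0$. We must show that $\liminf X_{0,j}\ge\frac12j(j-1)\operatorname{tr}Q$.

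Apply Proposition 1(b) conditionally at $T_0,\dots,T_{j-1}$. The exit time is almost surely a continuous function of the path. Hence, by induction, $T_j-T_j^*\to0$ in probability, where $T_j^*$ is the $j$th transmission time of the reset rule. Now
$$D_{0,j}=\int_0^\infty P(T_j>t)\operatorname{tr}\operatorname{Cov}\big(Z(t)\mid T_j>t\big)\,dt .$$
The integrand converges for almost every $t$, and $E[Z(t)\mid T_j^*>t]=0$ by symmetry. Fatou's lemma and (6) give
$$\liminf D_{0,j}\ge E\int_0^{T_j^*}|Z|^2dt=jC_0+\frac{j(j-1)}2\operatorname{tr}Q .$$
By Proposition 1(a), $E(T_{i+1}-T_i)\to1$, and so $ED_{i,1}\to C_0$ for each $i<j$. This proves (8).

Return to an arbitrary scheme, and let $N'\le N+1$ count the indices $k\ge0$ with $t_k<L$. Conditioning on the pattern as in Theorem 1, we obtain
$$
\begin{aligned}
E\int_0^L|Z-Y|^2dt&\ge\sum_{k\ge0}ED_{k,1}+\sum_{k\ge1}\sum_{j=2}^M\pi_jEX_{k,j}\\
&=2C_0L-C_0EN'+E\sum_{k<N'}\delta_k+\sum_{k\ge1}\sum_{j=2}^M\pi_jEX_{k,j}.
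\end{aligned}
$$
Insert (8) for $1\le k<N'$. Each $\delta_k$ is subtracted with total weight at most $\Lambda\sum_{j\ge2}j\pi_j\le2\Lambda\bar\ell$. At most $M$ terms have $k\ge N'$, and each of them equals $C_0$. Hence, once $2\Lambda\bar\ell\le1$,
$$E\int_0^L|Z-Y|^2dt\ge2C_0L-(C_0-\alpha)EN'-c,\qquad \alpha=(1-\epsilon)\operatorname{tr}Q\sum_{j\le M}\pi_j\frac{j(j-1)}2 .$$
For small $\bar\ell$ we have $\alpha<C_0$, and (5) gives $C_B\ge C_0^2/(C_0-\alpha)\ge C_0+\alpha$. Let $\bar\ell\to0$, and then let $M\to\infty$ and $\epsilon\to0$, using (7). Theorem 1 supplies the matching upper bound. $\square$

## IV. Closed-Loop Cost and the Price of Acknowledgements

We first record that the tracking problem is insensitive to truncation and to the initial channel state.

**Proposition 2.** *Let $\epsilon>0$ and $M_L=L^6+4L^5$.*

*(a) For all large $L$, every tracking scheme satisfies $E\min(\Phi,M_L)\ge(2\sqrt{C_B}-\epsilon)L$. This holds even if $\xi_0$ is fixed at a state known to both nodes.*

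*(b) For arbitrarily large $L$, there are schemes with $|Y|\le L^2$, $N\le L^6$ and $E\Phi\le(2\sqrt{C_B}+\epsilon)L$.*

*Proof.* See Appendix B. $\square$

We use two standard facts. The first follows from Girsanov's theorem [18, Ch. 7] and Pinsker's inequality. If $\tilde w=w+\int b\,dt$ with $b$ adapted, then the law of $\tilde w$ on an interval differs from Wiener measure, in total variation, by at most
$$\tfrac12\Big(E\int|b|^2dt\Big)^{1/2}. \tag{9}$$
This also holds for the joint laws with any data that are independent of $w$ on that interval.

The second is Wald's identity for a finite Markov chain. The expected number of deliveries by any time is $q$ times the expected number of transmissions, up to a bounded term.

**Theorem 3.** *For every plant, gain and channel of Section II,*
$$\lim_{\lambda\to\infty}\lambda J_a(\lambda)=\frac{C_0}q,\qquad
\lim_{\lambda\to\infty}\lambda J(\lambda)=\begin{cases}C_B&\text{if the input is masked,}\\ C_0/q&\text{otherwise.}\end{cases}$$

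*Proof.* We use a time scale $h$ of order $1/\lambda$. In the lower bounds we may assume that $\lambda J$ is bounded. Then $\langle|x|^2+|u|^2\rangle$ is bounded by (2).

*Step 1: lower bound with ACKs.* Fix $L$. For $s\ge0$ and $0\le t\le L$, define
$$Z(t)=h^{-1/2}KG\big(w(s+ht)-w(s)\big),\qquad Y(t)=h^{-1/2}\big(u(s+ht)-Kx(s)\big).$$
Then
$$Z(t)-Y(t)=h^{-1/2}(Kx-u)(s+ht)-h^{-1/2}\int_s^{s+ht}K(Ax+Bu)\,dr .$$
Averaged over $s$, the last term has mean square $O(h)$. Thus the average over $s$ of $E\int_0^L|Z-Y|^2dt$ is at most $LJ/h+o(1)$.

The delivery times are stopping times of the filtration generated by $w$, the shared randomness and the whole chain. After each delivery, $Y$ follows a predetermined function until the next one. If $N_d$ packets are delivered in the window, Proposition 1(a) with $a=1$ gives
$$E\int_0^L|Z-Y|^2dt\ge2C_0L-C_0(1+EN_d).$$
The average of $EN_d$ is at most $q\lambda hL$. Take $h=1/(q\lambda)$, let $\lambda\to\infty$, and then let $L\to\infty$. We obtain $\liminf\lambda J_a(\lambda)\ge C_0/q$. Since $J(\lambda)\ge J_a(\lambda)$, the same bound holds without ACKs.

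*Step 2: upper bound with ACKs or with an unmasked input.* Fix $\eta\in(0,1)$ and put $\tau^\eta=\min(\max(\tau^*,\eta),1/\eta)$. Define sampling times by $s_0=0$ and $s_{k+1}=s_k+h\tau^\eta$, where $\tau^\eta$ is evaluated on the path $Z$ of Step 1 with $s=s_k$.

The time-stamped sample $Kx(s_k)$ is sent at the times $s_k+h\eta(1-2^{-i})$, $i=0,1,\dots$, until it is delivered. The controller applies it on $[s_k+h\eta,\,s_{k+1}+h\eta)$, and applies zero before $h\eta$. With ACKs the sensor knows when to stop sending. It also knows $u$, so it can recover $w$ from $x$.

If the input is not masked, choose $v$ with $v^TG=0$ and $B^Tv\ne0$. From the arrival of the sample until $s_k+h\eta$, the controller adds $hB^Tv$ to its input. The sensor observes
$$\tfrac{d}{dt}(v^Tx)-v^TAx=v^TBu,$$
so it detects the arrival before its next attempt. The scheme then needs no ACKs.

In both cases, while the $k$th sample is applied,
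$$Kx(t)-u(t)=KG\big(w(t)-w(s_k)\big)+\int_{s_k}^tK(Ax+Bu)\,dr+O(h),$$
and $t-s_k\le2h/\eta$. By (6) and the renewal-reward theorem, the first term has average square $h(C_0+o(1))$ as $\eta\to0$. By (2), the second has average square $O(h^2)(1+J)$ for fixed $\eta$. These bounds also hold on finite horizons, where the cost is finite, so the term in $J$ can be absorbed for small $h$.

The packet rate is $1/(qhE\tau^\eta)$. Letting $h\to0$ and then $\eta\to0$ shows that the constant $C_0/q$ is achieved.

*Step 3: lower bound with a masked input.* Write $B=GH$ and $\tilde w=w+\int Hu\,dt$. Then $dx=Ax\,dt+G\,d\tilde w$, so observing $x$ is equivalent to observing $\tilde w$. Define $Z$ and $Y$ as in Step 1, with $\tilde w$ in place of $w$. Let $\Phi_s$ be the corresponding value of $\Phi$, counting the packets sent in $(s,s+hL]$. As in Step 1, now with drift $KAx$,
$$\langle\Phi_s\rangle\le L(J/h+h\lambda)+o(1). \tag{10}$$

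Let $\mathcal H_s$ be the history up to time $s$, including the shared randomness and the channel states used so far. Let $\tilde P_s$ be the law under which, after time $s$, $\tilde w$ is a Brownian motion independent of $\mathcal H_s$ and of the chain. Both nodes keep their rules.

Under $\tilde P_s$, and given $\mathcal H_s$, these rules form a tracking scheme with a fixed initial channel state. The components of $\tilde w$ that are independent of $Z$ act only as independent randomness. For large $L$, Proposition 2(a) and (9) give
$$E\Phi_s\ge(2\sqrt{C_B}-\epsilon)L-\frac{M_L}2\Big(E\int_s^{s+hL}|Hu|^2dt\Big)^{1/2}.$$
The average over $s$ of the last term is $O(\sqrt h)$. Combine this with (10) and take $h=\sqrt{C_B}/\lambda$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ yields $\liminf\lambda J(\lambda)\ge C_B$.

*Step 4: upper bound with a masked input.* Take a scheme from Proposition 2(b). Put $a=E\int_0^L|Z-Y|^2dt/L$ and $b=EN/L$, so that $a+b\le2\sqrt{C_B}+\epsilon$. Below, $o_L(1)$ tends to zero as $L\to\infty$, and the constants in $O(\cdot)$ may depend on $L$.

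Divide time into blocks of length $hL$. At the start $s$ of a block, the sensor sends a header consisting of $\lceil\sqrt L\rceil$ copies of $Kx(s)$. It then runs the tracking scheme on the path $Z$ of Step 3. If a copy of the header arrives, the controller applies $u=Kx(s)+\sqrt h\,Y$ during the block. Otherwise it applies the last header value it received. The initial value $Kx(0)=0$ is known to the controller.

Given $\mathcal H_s$, the header is lost with probability at most $\epsilon_L=O(e^{-c\sqrt L})$. Given also that it arrives, the subsequent chain is within a constant multiple of $\epsilon_L$ of stationarity in total variation.

Consider a block whose header arrives, and put $x'=x(s)$. Until the next header arrives, $|u-Kx'|\le\sqrt h\,L^2$. For small $h$, variation of constants gives, over this period,
$$\big|x(s+r)-x'-G(w(s+r)-w(s))\big|\le c\,re^{cr}\Big(1+|x'|+\sup_{t\le r}|w(s+t)-w(s)|\Big). \tag{11}$$

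Under $\tilde P_s$, the conditional means of $\int_0^L|Z-Y|^2dt$ and $N$ are $aL+o_L(1)$ and $bL+o_L(1)$. By (9), the true conditional law differs from this one by $O(\sqrt h)(1+|x'|)$ in total variation. Under the true law, $Z$ differs from a Brownian motion by $O(\sqrt h)(1+|x'|)$. Since $Y$ and $N$ are bounded, the Cauchy–Schwarz inequality shows that both means change by $O(h^{1/4})(1+|x'|^2)$. The drift $KAx$ is controlled by (11). Hence this block contributes at most
$$h^2\big(aL+o_L(1)\big)+O(h^{9/4})(1+|x'|^2) \tag{12}$$
to the conditional mean of $\int|u-Kx|^2dt$.

The next $j$ headers are all lost with conditional probability at most $\epsilon_L^j$. By (11) and Cauchy–Schwarz, the blocks with lost headers that follow contribute at most
$$c\,hL\sum_{j\ge1}\epsilon_L^{j/2}\Big[u_j+u_j^2e^{cu_j}(1+|x'|^2)\Big],\qquad u_j=(j+1)hL .$$
This is $h^2o_L(1)+O(h^3)(1+|x'|^2)$, so it can be included in (12).

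Finally, (11) shows that $|x'|^2\le4E[|x(t)|^2\mid\mathcal H_s,\text{ header arrives}]+1$ throughout the block, for small $h$. Sum (12) over a finite horizon, use (2), and absorb the term that contains the cost. We obtain
$$J/h\le a+o_L(1)+O(h^{1/4}).$$
The headers add $\lceil\sqrt L\rceil$ packets per block. Blocks with lost headers add at most $\epsilon_LL^6$ more on average. Thus $h$ times the packet rate is at most $b+o_L(1)+O(h^{1/4})$. Choose $h$ to meet the rate $\lambda$. Since $ab\le(a+b)^2/4$, letting $\lambda\to\infty$, $L\to\infty$ and $\epsilon\to0$ gives $\limsup\lambda J(\lambda)\le C_B$. $\square$

**Corollary 1.** *Under the assumptions of Section II, the price $\Pi$ exists.*

*(a) $\Pi=1$ if and only if the input is not masked or the channel drops no packets.*

*(b) If the input is masked, $\Pi=qC_B/C_0$ depends on the plant only through $Q$, and*
$$1+c_v^2\le\Pi\le1+c_v^2+4\kappa q\bar\ell\le(1+2\kappa)(1+c_v^2).$$

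*(c) If the input is masked and losses are independent with probability $p$, then*
$$\Pi=1+(1+4\kappa)p+o(p)\qquad\text{as }p\to0 .$$

*Proof.* Part (b) follows from Theorems 1 and 3 with (3) and (4). If $c_v=0$, deliveries are equally spaced, and aperiodicity forces the spacing to be one. Together with Theorem 3, this gives (a). For (c), use Theorem 2 with $\bar\ell=p/(1-p)$. $\square$

## V. Examples

Consider the double integrator with states position and velocity, $B=(0,1)^T$, and any stabilizing gain. If the noise acts only on the position, then $G=(1,0)^T$ and the input is not masked. The velocity reveals the input, and $\Pi=1$ for every channel. If the noise is a force, then $G=B$ and the input is masked. Independent losses now give $1+p\le\Pi\le1+5p$, and the upper bound is exact to first order in $p$.

The table gives the bounds of Corollary 1(b) for three channels that each lose 10% of the packets. For a Gilbert channel, $\bar\ell$ is the loss fraction times the mean burst length.

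| Channel | Lower bound | Upper bound, one input | Upper bound, $Q=I_{20}$ |
|---|---|---|---|
| Independent losses | 1.10 | 1.50 | 1.12 |
| Gilbert, mean burst 10 | 2.70 | 6.30 | 2.88 |
| Gilbert, mean burst 100 | 18.9 | 54.9 | 20.7 |

The optimal cost constant with ACKs is the same for all three channels. Without ACKs, it grows linearly with the mean burst length.

The conclusion changes if only a MANSD is known and the design must meet the worst case, as in [1], [2].

**Theorem 4.** *Let the plant and gain be as in Section II. Suppose that the cost and rate bounds must hold for every dropout sequence with at most $M-1$ successive losses. Then, with or without ACKs, the optimal cost is $(MC_0+o(1))/\lambda$ as $\lambda\to\infty$.*

*Proof.* Apply Step 1 to the sequence that delivers exactly every $M$th packet, with $q=1/M$. This gives the lower bound. Conversely, one of any $M$ simultaneous copies is delivered. The scheme of Step 2 can therefore be run without ACKs, using $M$ packets per sample. $\square$

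Thus a worst-case MANSD analysis assigns no high-rate value to ACKs, although they have a strictly positive value for masked inputs over every lossy channel of Section II.

## VI. Conclusions

The high-rate cost of removing ACKs was studied over all triggers, packet contents and controllers. For a lossy channel of the class considered, the plant can replace ACKs exactly when some input direction is free of noise. Otherwise the price is within a factor $1+2\kappa\le3$ of $1+c_v^2$, and it was found to first order for rare dropouts with short bursts.

We have not determined $C_B$ exactly for a fixed lossy channel and finite dimension. The model also assumes exact measurements, no delay, and losses indexed by packet number. Channels whose bursts occupy a fixed length of time require a separate analysis.

## Appendix A

*Proof of Proposition 1.* Put $f(z)=2C_0-|z|^2$. For a reward $F(t,z)$, let $V(F)=\sup_\tau E\int_0^\tau F(t,Z(t))\,dt$, over bounded stopping times.

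*The problem with $y=0$.* Itô's formula for $U=\max(\psi,0)^2/4$, the value function of [4], gives
$$C_0-E\int_0^\tau f(Z)\,dt=EU(Z(\tau))+E\int_0^\tau(|Z|^2-2C_0)1_{\{Z\notin\mathcal E\}}dt . \tag{13}$$
Outside $\mathcal E$, we have $|z|^2-2C_0\ge\theta\min_ir_i>0$. Hence $V(f)=C_0$.

If the left side of (13) tends to zero, then $\tau-\tau^*\to0$ in probability. Indeed, $E(\tau^*-\tau)_+\le2(EU(Z(\tau)))^{1/2}/\theta$, and $Z$ spends positive time outside $\mathcal E$ in every interval $[\tau^*,\tau^*+\epsilon]$. Applying this to nearly optimal stopping times gives, for smooth compactly supported $\varphi(t,z)$,
$$V(f+\epsilon\varphi)=C_0+\epsilon I(\varphi)+o(\epsilon),\qquad I(\varphi)=E\int_0^{\tau^*}\varphi(t,Z)\,dt . \tag{14}$$

*A comparison principle.* We adapt the rearrangement argument of [6]–[8], one coordinate at a time. Let $F$ and $F^\#$ be continuous rewards of quadratic growth that tend to $-\infty$ as $|z|\to\infty$, locally uniformly in $t$. Suppose that $F^\#$ is even in $z_i$ and nonincreasing in $|z_i|$. Suppose also that, on each line parallel to the $i$th axis, the symmetric decreasing rearrangement of $F$ is at most $F^\#$. We show that
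$$V(F)\le V(F^\#). \tag{15}$$

Discretize a finite horizon with step $s$, and let $S_s$ be the transition operator of $Z$. The value functions satisfy $W_j=[sF(js,\cdot)+S_sW_{j+1}]_+$ and vanish at the final time. Define $W_j^\#$ likewise. All are continuous with compact support, and $W_j^\#$ is symmetric decreasing in $z_i$.

For $\mathcal A\subset\mathbb R$ of finite measure, let $\mathcal A^*$ be the centered interval of the same measure. We claim that, on each line,
$$\int_{\mathcal A}W_j\,dz_i\le\int_{\mathcal A^*}W_j^\#dz_i .$$
Assume this for $j+1$, and let $\mathcal B=\mathcal A\cap\{W_j>0\}$. Riesz's inequality [19, Ch. 3] states that $\int g_1(g_2*g_3)\le\int g_1^*(g_2^**g_3^*)$ for nonnegative functions and their symmetric decreasing rearrangements. If $g$ is the Gaussian kernel in coordinate $i$, then on each line
$$\int_{\mathcal B}g*W_{j+1}\le\int(g*1_{\mathcal B^*})W_{j+1}^*\le\int_{\mathcal B^*}g*W_{j+1}^\# .$$
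The second inequality uses the induction hypothesis on the level sets of $g*1_{\mathcal B^*}$, which are centered intervals. Average over the increments of the other coordinates and add $s\int_{\mathcal B}F\le s\int_{\mathcal B^*}F^\#$. This gives $\int_{\mathcal A}W_j\le\int_{\mathcal B^*}W_j^\#\le\int_{\mathcal A^*}W_j^\#$, as claimed.

Shrinking $\mathcal A$ to the origin gives $W_0(0)\le W_0^\#(0)$. Letting $s\to0$ proves (15).

*Part (a).* By approximation, it suffices to consider continuous $y$. Apply (15) to $f(z-y(t))$ in each coordinate in turn. This removes the components of $y$ one by one, and gives $V(f(\cdot-y))\le C_0$. That is the assertion for $a=1$. Brownian scaling gives the general case, and $a=E\tau$ gives the bound on $\delta$.

*Part (b).* Let $y_n(t)=E[Z(t)\mid\tau_n>t]$, and put
$$I_n(\varphi)=E\int_0^{\tau_n}\varphi\big(t,Z(t)-y_n(t)\big)\,dt .$$
We first show that $I_n(\varphi)\to I(\varphi)$ for every smooth compactly supported $\varphi$. By linearity, assume that $\varphi$ is even or odd in each coordinate.

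If $\varphi$ is even in all coordinates, then $f+\epsilon\varphi$ is nonincreasing in each $|z_i|$ for small $|\epsilon|$. As in part (a), equations (15) and (14) give
$$C_0-\delta(\tau_n)+\epsilon I_n(\varphi)\le C_0+\epsilon I(\varphi)+o(\epsilon), \tag{16}$$
with a remainder independent of $n$.

If $\varphi$ is odd in $z_i$, then $I(\varphi)=0$. The average of $-z_i^2+\epsilon\varphi$ at two points $z_i=\zeta\pm a$ of a line is at most
$$-a^2-\zeta^2+|\epsilon\zeta|\,\|\partial_i\varphi\|_\infty\le-a^2+\tfrac14\epsilon^2\|\partial_i\varphi\|_\infty^2 .$$
A set of measure greater than $2a$ contains two points at distance at least $2a$. The rearrangement of $f+\epsilon\varphi$ in $z_i$ is therefore at most $f+O(\epsilon^2)$, and the extra term is needed only on a bounded time interval. Applying (15) in this coordinate and then part (a), we again obtain (16).

Letting $n\to\infty$ and then $\epsilon\to0$ from both sides in (16) proves that $I_n(\varphi)\to I(\varphi)$.

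Pass to a subsequence along which $(Z,\tau_n)$ converges in law to $(Z,\tau)$, with $\tau\in[0,\infty]$. Let $\rho_t$ be the density of $Z(t)$ on $\{\tau>t\}$. Let $k_t$ be the density of $Z(t)$ on $\{\tau^*>t\}$, which is the Dirichlet heat kernel of $\mathcal E$. Outside a countable set of times, the corresponding densities for $\tau_n$ converge weakly to $\rho_t$. They are dominated by a fixed Gaussian density, so $y_n(t)$ converges to a limit $y(t)$ wherever $\rho_t\ne0$. The convergence of $I_n$ and the Markov property now give, for times in a set of full measure,
$$\rho_t=k_t(\cdot-y(t)),\qquad \rho_{t+s}\le S_s\rho_t .$$

We show that $y$ is constant. Take $t$ and $t+s$ in this set and in a fixed compact subinterval of $(0,\infty)$. With $\Delta=y(t+s)-y(t)$, we have
$$k_{t+s}(\cdot-\Delta)\le S_sk_t . \tag{17}$$
The two masses differ by $o(1)$ as $s\to0$, and $S_sk_t$ has mean zero and bounded second moment. Hence $\Delta\to0$ uniformly.

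On compact subsets of $\mathcal E$, we have $S_sk_t-k_{t+s}=O(e^{-c/s})$, because the difference comes from paths that touch the boundary during the last $s$ time units. The kernel $k_t$ is smooth and positive in $\mathcal E$ and vanishes on the boundary. So, for each time and each unit vector $e$, there is an interior point where $e\cdot\nabla k_t<0$. By compactness, finitely many points suffice, with a uniform negative bound.

Evaluate (17) at such a point, with $e=\Delta/|\Delta|$. Taylor's formula gives $c|\Delta|\le O(|\Delta|^2)+O(e^{-c/s})$. Thus $|\Delta|=o(s)$ uniformly, and $y$ is constant. The constant is zero, since $\rho_t$ is dominated by the law of $Z(t)$ and its mass tends to one as $t\to0$.

We conclude that $\rho_t=k_t$ for almost every $t$. The support of $k_t$ gives $\tau\le\tau^*$ almost surely. Equality of the masses then gives $\tau=\tau^*$. Every subsequence has this same limit, and $\tau^*$ is an almost surely continuous function of $Z$. Part (b) follows. $\square$

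## Appendix B

*Proof of Proposition 2.* Given a tracking scheme, suppress all packets after the first $L^6$, and project the output onto the ball of radius $L^2$. Let $\Phi'$ be the cost of the truncated scheme.

Suppose that $\sup_{[0,L]}|Z|\le L^2$. Then $\Phi'\le M_L$. If $N\le L^6$, we also have $\Phi'\le\Phi$. If $N>L^6$, we have $\min(\Phi,M_L)\ge L^6$. The event $\sup_{[0,L]}|Z|>L^2$ contributes $o(1)$ by Gaussian tail bounds. Thus, for any channel law,
$$E\Phi'\le(1+4/L)\,E\min(\Phi,M_L)+o(1). \tag{18}$$
Together with the definition of $C_B$, this proves (b).

For (a), let $P_i$ be the law of the dropout pattern when $\xi_0=i$. We emulate a truncated scheme for this law over the stationary channel. Put $n=2\lceil L^{1/4}\rceil$. The sensor sends each of its first $n$ packets in $n$ numbered copies, and sends later packets once. This adds at most $n^2=o(L)$ packets. Except with probability $O(ne^{-cn})$, all of the first $n$ messages that are sent arrive.

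Before packet $n$ arrives, the receiver applies the original rule to a simulated pattern drawn from $P_i$. Afterwards it applies the original rule to a second pattern, built as follows:

- Entries after $n$ are the actual outcomes of the later packets.
- Entries $n/2+1,\dots,n$ are the outcomes of the last $n/2$ copies of packet $n$.
- The first $n/2$ entries are drawn from their $P_i$-conditional law given entries $n/2+1,\dots,n$.

The entries after $n/2$ are stationary, so their law is within $O(e^{-cn})$ of their law under $P_i$. Except with probability $O(e^{-cn})$, one of the entries $n/2+1,\dots,n$ is a delivery. The chain regenerates there, so conditioning on later entries would not change the law of the first $n/2$. The second pattern therefore has law $P_i$, up to $O(e^{-cn})$ in total variation.

The sensor's times and messages do not depend on either pattern, and all outputs are bounded by $L^2$. Hence, in each of the two phases, the expected error equals that of the original scheme up to $o(1)$. The emulation has expected cost at most $E\Phi'+o(L)$ over the stationary channel. The definition of $C_B$ and (18) now give (a), uniformly over the finitely many states $i$. $\square$
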